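# An Exact Law Relating Training Error to Memorization in Stochastic Interpolation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the training error of a stochastic interpolation model guarantees about its samples. Suppose the sampler has diffusion coefficient $\zeta(t)$ and its drift has root-mean-square error at most $e(t)$, and put $I=\int e^2/(4\zeta)\,dt$. For every training set in dimension $d\ge3$ and every positive continuous $e$, we prove that the infimum of the probability of generating a training sample is exactly $\exp(-I)$. The remaining mass can approach any prescribed distribution. The same holds for every compactly supported target, so the Girsanov bound is the exact worst-case divergence of the output, for every sampler and error profile. We then show that the generated law equals the target, plus an explicit term linear in the error, plus a remainder of total variation at most $I$. Together these results give the worst-case error of every bounded statistic up to a factor of 8. No margin, concentrability or non-cancellation assumption is used.

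## 1 Introduction

Diffusion and flow models trained on small datasets often reproduce their training samples (Somepalli et al. 2023; Gu et al. 2023). The exact minimizer of the empirical objective always does so (Pidstrigach 2022; Baptista et al. 2025). A trained network only approximates this minimizer, and the basic quantitative question is how much training error it needs in order to generate something else.

Li, Lin, and Yu (2026) study this question for stochastic interpolation models and use the training error to define overfitting and underfitting. Their bounds assume that the generated trajectory has a softmax margin and a bounded density relative to the interpolation law. These are assumptions on the process being analyzed, and experiments suggest that sampling trajectories leave the region supervised in training (Song et al. 2025).

Without such assumptions, the standard tool is Girsanov's theorem, which bounds the output divergence by a divergence between path laws (Song et al. 2021; Chen et al. 2023; Albergo, Boffi, and Vanden-Eijnden 2023). Equality is known, up to an initialization term, for the reverse diffusion driven by the exact score of another distribution (Song et al. 2021). That case fixes the sampler and dictates how the error is spread over time. In general one expects the bound to be wasteful, since later noise should correct earlier errors. Recent works examine this gap through perturbation theory (Cao et al. 2023), the gradient part of the error (Khelifa, Turner, and Venkataramanan 2026), the role of different noise levels (Dupuis et al. 2026), and the accumulation of errors in time, including a Gaussian example where the path bound has roughly the right order (Giapitzakis et al. 2026). Failures at small error are known for the stationary law of Langevin dynamics (Lee, Lu, and Tan 2022), for deterministic samplers (Li et al. 2024), and in Wasserstein distance (Zhou 2026). To our knowledge, the worst case for a given target, sampler and error profile has not been determined.

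In this paper, we determine it. The extremal errors form a fine lattice of small traps. These capture trajectories at a rate equal to the Girsanov integrand, and captured trajectories can then be moved anywhere at negligible cost. That many small holes act as a killing rate is classical in homogenization (Kac 1974; Rauch and Taylor 1975; Cioranescu and Murat 1982). We realize the holes by a drift, using a Doob transform, at exactly the optimal mean-square cost. Hiding errors where the training distribution has little mass appears in Lee, Lu, and Tan (2022), and Li et al. (2024) use a fine lattice against a deterministic sampler.

Our contributions are as follows.

- We prove an exact law for the smallest memorization probability and the largest output divergence at a given training error.
- We identify the loss weightings and samplers for which small training error forces memorization. For the usual rectified-flow loss, no choice of sampler noise does.
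- We decompose the generated law into the target, a linear response and a second-order remainder, and show that the resulting bound is sharp up to a universal constant for every bounded statistic.

## 2 Preliminary: Stochastic Interpolation

Let $\rho_0$ be a probability measure on $\mathbb R^d$ with compact support $\mathcal X$. The main example is the empirical law of a training set $\mathcal X=\{X_1,\dots,X_n\}$. With a Gaussian source, the interpolation $\alpha Z_0+\beta Z_1+\gamma\eta$ has the law $\rho_t$ of
$$\alpha(t)X+\sigma(t)\xi,\qquad \sigma^2=\beta^2+\gamma^2,$$
where $X\sim\rho_0$ and $\xi\sim\mathcal N(0,I_d)$ are independent. Writing $\bar X(z,t)=\mathbb E[X\mid \alpha X+\sigma\xi=z]$, the oracle velocity and score are
$$b^*=\alpha'\bar X+\frac{\sigma'}{\sigma}(z-\alpha\bar X),\qquad s^*=\frac{\alpha\bar X-z}{\sigma^2}.$$

Given estimates $b^*+\epsilon_b$ and $s^*+\epsilon_s$, put $\epsilon=\epsilon_b-\zeta\epsilon_s$. Stochastic generation starts from $Z_1\sim\rho_1$ and solves
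$$dZ_t=(b^*-\zeta s^*+\epsilon)(Z_t,t)\,dt+\sqrt{2\zeta(t)}\,dW_t \tag{1}$$
backward in time.

### 2.1 Setting and Notation

The following condition on the schedule is in force throughout.

**Assumption 1.** The functions $\alpha,\sigma\ge0$ are continuous on $[0,1]$ and $C^1$ on $(0,1]$, with $\alpha(0)=1$, $\sigma(0)=0$, and $\sigma>0$ on $(0,1]$. The function $\zeta$ is bounded and continuous on $(0,1]$ and positive on $(0,1)$. Finally, $\int_0^1(|\alpha'|+|\sigma'|+\zeta/\sigma)\,dt<\infty$.

A Borel error field $\epsilon$ is *admissible* if, for each $t_0>0$, it is Lipschitz in $z$ and bounded at $z=0$, uniformly over $t\in[t_0,1]$. The generated sample is $Z_0=\lim_{t\downarrow0}Z_t$. If the limit does not exist, we set $Z_0=\dagger$, an extra point at which test functions vanish. Let $\nu_\epsilon$ be the law of $Z_0$. The oracle process, with $\epsilon=0$, has marginals $\rho_t$ and output law $\rho_0$. We call $\nu_\epsilon(\mathcal X)$ the *memorization probability*.

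The training error at time $t$ is $\|\epsilon\|_t^2=\mathbb E_{\rho_t}|\epsilon(\cdot,t)|^2$, the excess of the regression loss over its minimum. An *error profile* is a continuous function $e:(0,1]\to(0,\infty)$. Define
$$\mathcal E(e)=\{\epsilon\text{ admissible}:\ \|\epsilon\|_t\le e(t)\text{ for all }t\},$$
$$I(e)=\int_0^1\frac{e(t)^2}{4\zeta(t)}\,dt,\qquad I(\epsilon)=\int_0^1\frac{\|\epsilon\|_t^2}{4\zeta(t)}\,dt.$$
Both integrals may be infinite. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

## 3 Memorization under Estimation Error

### 3.1 The Exact Law

We first record the classical bound in the form needed here.

**Proposition 1.** Every admissible $\epsilon$ satisfies $\mathrm{KL}(\rho_0\|\nu_\epsilon)\le I(\epsilon)$, and hence $\nu_\epsilon(\mathcal X)\ge\exp(-I(\epsilon))$.

This bound uses neither the geometry of the data nor the contraction of the sampler. Our main theorem shows that neither can improve it.

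**Theorem 1.** Let $d\ge3$, let $e$ be an error profile, and let $\exp(-I(e))\le p\le1$. For every probability measure $\pi$ on $\mathbb R^d$, there are $\epsilon_k\in\mathcal E(e)$ such that
$$\nu_{\epsilon_k}\longrightarrow p\,\rho_0+(1-p)\,\pi$$
weakly, and in total variation if $\pi$ has finite support. Each $\epsilon_k(\cdot,t)$ is the gradient of a smooth compactly supported function. Consequently,
$$\inf_{\epsilon\in\mathcal E(e)}\nu_\epsilon(\mathcal X)=\exp(-I(e)),\qquad \sup_{\epsilon\in\mathcal E(e)}\mathrm{KL}(\rho_0\|\nu_\epsilon)=I(e).$$

Theorem 1 says that errors from all times can add up with no loss. An error made at high noise can remain fully effective even if the permitted error at all later steps is arbitrarily small. Restricting the model to gradient fields does not prevent this.

### 3.2 Weighted Training Error and Classical Schedules

Training controls a single number, $\mathcal L_w(\epsilon)=\int_0^1w(t)\|\epsilon\|_t^2\,dt$, where $w$ is positive and continuous on $(0,1]$. Define
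$$c_*=4\inf_{0<t<1}w(t)\zeta(t).$$

**Corollary 1.** For $d\ge3$ and $\ell>0$,
$$\inf_{\mathcal L_w(\epsilon)\le\ell}\nu_\epsilon(\mathcal X)=\exp(-\ell/c_*),$$
where the right side is zero if $c_*=0$. In that case, every probability measure is a weak limit of generated laws whose training errors tend to zero.

Small training error therefore implies overfitting exactly when $c_*>0$. When $c_*=0$, nearly optimal training loss is compatible with copying the data, with generating the population law, and with generating anything else.

Suppose the score estimate is computed from the velocity estimate, through the affine relation between $s^*$ and $b^*$. Put $\zeta_*=\sigma\sigma'-\sigma^2\alpha'/\alpha$, and assume it is positive. Then $\epsilon=(1+\zeta/\zeta_*)\epsilon_b$. For the unweighted velocity error $\int\|\epsilon_b\|_t^2dt\le\ell$, this gives
$$c_*=\inf_t\frac{4\zeta}{(1+\zeta/\zeta_*)^2}\le\inf_t\zeta_*.$$
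Substitution yields the following values.

| Schedule | $\zeta_*$ | Sampler noise $\zeta$ | Infimum of memorization probability |
|---|---|---|---|
| $\alpha=1-t,\ \sigma^2=t$ | $\frac{1+t}{2(1-t)}$ | $\sqrt{t(1-t)}$ | $0$ |
| $\alpha=1-t,\ \sigma^2=t$ | $\frac{1+t}{2(1-t)}$ | $1/2$ | $\exp(-2\ell)$, the largest over all $\zeta$ |
| $\alpha=1-t,\ \sigma=t$ | $\frac{t}{1-t}$ | any | $0$ |

The first row is the schedule of Li, Lin, and Yu (2026). For that sampler, the training error gives no guarantee without assumptions on the trajectory. The last row is rectified flow.

Theorem 1 also settles the choice of sampler noise. For a velocity error profile $e_b$, the worst-case output divergence equals
$$\int_0^1 e_b^2\,\frac{(1+\zeta/\zeta_*)^2}{4\zeta}\,dt,$$
and the integrand is minimized only at $\zeta=\zeta_*$, the reverse diffusion. This coefficient was known to minimize upper bounds (Ma et al. 2024; Chen and Vanden-Eijnden 2026; Wu and Zhang 2026). By Theorem 1 it minimizes the true worst case among the samplers (1). If $\zeta_*$ is unbounded, the minimum is approached by truncation.

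## 4 The Generated Distribution under Estimation Error

### 4.1 Decomposition of the Generated Law

Pinsker's inequality turns Proposition 1 into $\mathrm{TV}\le\sqrt{I/2}$, whereas the construction in Theorem 1 moves a mass of order $I$. We now separate the two scales.

For bounded Borel $\varphi$, let $\varphi_t(z)=\mathbb E[\varphi(Z_0)\mid Z_t=z]$, computed under the oracle process.

**Theorem 2.** In any dimension, if $\epsilon$ is admissible and $I(\epsilon)<\infty$, there are probability measures $\pi_+$ and $\pi_-$ such that
$$\nu_\epsilon=\rho_0+\mathcal D_\epsilon+I(\epsilon)\,(\pi_+-\pi_-),$$
where $\mathcal D_\epsilon$ is the signed measure
$$\mathcal D_\epsilon(\varphi)=-\int_0^1\mathbb E_{\rho_t}\big[\epsilon(\cdot,t)\cdot\nabla\varphi_t\big]\,dt.$$

The term $\mathcal D_\epsilon$ is the usual linear response, as in the perturbative analysis of Cao et al. (2023). It is damped whenever the oracle forgets its past. Theorem 2 controls everything beyond it by the training error alone. The coefficient of $I(\epsilon)$ cannot be replaced by a constant smaller than one: for $\varphi=\mathbf 1_{\mathcal X}$ the linear response vanishes, and Theorem 1 gives a change approaching $1-\exp(-I)$.

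### 4.2 Worst-Case Error of a Bounded Statistic

Define the first-order sensitivity
$$\Lambda(\varphi,e)=\int_0^1e(t)\,\|\nabla\varphi_t\|_{L^2(\rho_t)}\,dt,\qquad \Lambda(e)=\sup_{0\le\varphi\le1}\Lambda(\varphi,e).$$

**Theorem 3.** Let $d\ge3$, let $e$ be an error profile, and let $\varphi$ be a Borel function on $\mathbb R^d$ with infimum $0$ and supremum $1$. With $B=\min\{1,\Lambda(\varphi,e)+I(e)\}$,
$$\frac B8\le\sup_{\epsilon\in\mathcal E(e)}|\nu_\epsilon(\varphi)-\rho_0(\varphi)|\le B.$$
The same inequalities hold for $\sup_{\epsilon\in\mathcal E(e)}\mathrm{TV}(\nu_\epsilon,\rho_0)$, with $\Lambda(e)$ in place of $\Lambda(\varphi,e)$. The upper bounds hold in every dimension.

Every nonconstant bounded statistic can be normalized in this way, and the constants do not depend on the target, dimension, schedule or profile. Theorem 3 thus describes how far stochastic sampling corrects errors. Mixing reduces their first-order effect, and in the worst case it leaves their second-order effect intact.

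For a finite training set the first-order term can be bounded explicitly. Let $D_X$ and $d_X$ be the largest and smallest distances between distinct training samples.

**Corollary 2.** Let $\rho_0$ be the empirical law, suppose $\alpha>0$ on $[0,1]$, and suppose $\zeta=\zeta_*$ satisfies Assumption 1. Then every $\epsilon\in\mathcal E(e)$ satisfies
$$\mathrm{TV}(\nu_\epsilon,\rho_0)\le I(e)+\frac{D_X}{2}\int_0^1\frac{e\,\alpha}{\sigma^2}\min\Big\{1,\ \sqrt n\exp\Big(-\frac{\alpha^2d_X^2}{16\sigma^2}\Big)\Big\}\,dt.$$

The first-order term is damped at both high and low noise. For example, take the Ornstein–Uhlenbeck schedule with horizon $T$, so that $\alpha=\exp(-Tt)$, $\sigma^2=1-\alpha^2$ and $\zeta=T$. A score error of at most $\varepsilon_0$ corresponds to $e=2T\varepsilon_0$. For $d\ge3$, the worst-case total variation lies between
$$1-\exp(-T\varepsilon_0^2)\qquad\text{and}\qquad C_{\mathcal X}\,\varepsilon_0+T\varepsilon_0^2,$$
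with $C_{\mathcal X}$ independent of $T$. The Girsanov–Pinsker bound is $\varepsilon_0\sqrt{T/2}$.

## 5 Conclusion and Future Work

The training error determines the worst-case memorization probability and output divergence exactly. Together with the oracle's linear response, it determines the worst-case error of each bounded statistic up to a universal factor.

Three restrictions remain. The lower bounds require $d\ge3$. The results concern continuous time, and the exact law at a fixed Euler step size is open. Finally, the extremal fields depend on the prescribed output and their derivatives are not uniformly bounded. They show what the loss can certify, and we do not claim that training finds them. The corresponding law under a fixed smoothness or capacity constraint is a natural next question.

## Appendix A: Theoretical Proofs for the Main Text

We use generation time $\tau=1-t$ and regard $\zeta$, $e$, $\rho$ and $\varphi_t$ as indexed by $\tau$. The symbol $\rho_0$ still denotes the target. With $Y_\tau=Z_{1-\tau}$, $u=-b^*+\zeta s^*$ and $v=-\epsilon$, equation (1) becomes
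$$dY=(u+v)\,d\tau+\sqrt{2\zeta}\,dW.$$
Let $P$ and $Q$ be its laws on $C([0,1),\mathbb R^d)$ without and with $v$.

On compact subintervals of $[0,1)$, all spatial derivatives of $u$ of positive order are bounded, since $\mathcal X$ is compact. Moreover $u=\nabla U$ for a potential $U$, because $\bar X$ is a gradient. By Jensen's inequality,
$$\mathbb E_P\int_0^1|u|\,d\tau\le C\int_0^1(|\alpha'|+|\sigma'|+\zeta/\sigma)\,dt<\infty.$$
Hence $Y_1=\lim_{\tau\uparrow1}Y_\tau$ exists $P$-almost surely and has law $\rho_0$.

### A.1 Proof of Proposition 1

Assume $I(\epsilon)<\infty$. Under $P$, define
$$M_\tau=\int_0^\tau\frac{v\cdot dW}{\sqrt{2\zeta}},\qquad A_\tau=\int_0^\tau\frac{|v|^2}{4\zeta}\,d\tau',\qquad R_\tau=\exp(M_\tau-A_\tau).$$
The martingale $M$ is bounded in $L^2$, and $\mathbb E_PA_1=I(\epsilon)$.

Let $T_k$ be the minimum of $1-1/k$ and the first time that $A$ reaches $k$. Girsanov's theorem and pathwise uniqueness give $Q=R_{T_k}P$ on $\mathcal F_{T_k}$. For $\tau<1$ and $G\in\mathcal F_\tau$, Fatou's lemma yields
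$$Q(G)\ge\liminf_k\mathbb E_P[R_{T_k};\,G,\ T_k\ge\tau]\ge\mathbb E_P[R_1;G].$$
By the monotone class theorem,
$$Q\ge R_1P,\qquad\text{where}\quad\mathbb E_P\log R_1=-I(\epsilon). \tag{2}$$

Thus $\nu_\epsilon\ge\mathbb E_P[R_1\mid Y_1=\cdot\,]\,\rho_0$, and conditional Jensen gives $\mathrm{KL}(\rho_0\|\nu_\epsilon)\le I(\epsilon)$. Data processing gives $\log(1/\nu_\epsilon(\mathcal X))\le\mathrm{KL}(\rho_0\|\nu_\epsilon)$. ∎

### A.2 Proof of Theorem 1

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\bar\zeta=\sup\zeta$. We first show that the oracle rarely meets a thin tube, and that a drift can keep a trajectory inside one.

**Lemma S1.** Let $c(\tau)\in\mathbb R^d$ and $r(\tau)\in(0,1]$ be $C^1$ on an interval $J\subset(0,1)$ containing its left endpoint, with $|c'|+|r'|\le C_1$. Suppose $\rho_\tau(x)(1+|u(x,\tau)|)\le N(\tau)$ whenever $|x-c|\le2r$. Then
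$$P\big(|Y_\tau-c(\tau)|\le r(\tau)\text{ for some }\tau\in J\big)\le C\sup_Jr^{d-2}N,$$
where $C$ depends only on $d$, $\bar\zeta$ and $C_1$.

*Proof.* Let $f=\chi(|x-c|/r)$. Its mean at the left endpoint is at most $Cr^dN$. Also
$$|(\partial_\tau+u\cdot\nabla+\zeta\Delta)f|\le C(1+|u|)\,r^{-2}\,\mathbf 1_{\{|x-c|\le2r\}},$$
whose mean is at most $Cr^{d-2}N$. Apply Itô's formula up to the hitting time, at which $f=1$. ∎

**Lemma S2.** Let $c$ and $r$ be $C^1$ on a subinterval of $(0,1)$, with $0<r\le r_0\le1/3$ and $-1\le r'\le0$. Put
$$K=\log^2(1/r),\qquad\kappa=K/r^2,\qquad\lambda[r]=4\bar\zeta\kappa+\kappa'/(2\kappa).$$
Then $\lambda[r]\,r\le CK/r$. Suppose that $y=x-c(\tau)$ satisfies
$$y\cdot(u+v-c')\le-\lambda[r]\,|y|^2\qquad\text{whenever }|y|\le2r.$$
If $|Y-c|\le r$ at a stopping time, then the conditional $Q$-probability of later reaching $|Y-c|=2r$ within the interval tends to zero uniformly as $r_0\to0$.

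*Proof.* The first claim follows from $0\le\kappa'/(2\kappa)\le2/r$. Let $f=\exp(\kappa|y|^2-4K)$. Since $K'\ge0$, on $|y|\le2r$ we have
$$\begin{aligned}
(\partial_\tau+(u+v)\cdot\nabla+\zeta\Delta)f&\le f\big[(\kappa'-2\kappa\lambda[r]+4\bar\zeta\kappa^2)|y|^2+2d\bar\zeta\kappa\big]\\
&=2\bar\zeta\kappa f\,(d-2\kappa|y|^2)\le C\kappa\exp(-4K).
\end{aligned}$$
Initially $f\le\exp(-3K)$, and $f=1$ at exit. The exit probability is therefore at most $C\sup_{r\le r_0}[\exp(-3K)+\kappa\exp(-4K)]$, which tends to zero. ∎

We now prove the theorem. By a diagonal argument, it suffices to treat $\exp(-I(e))<p<1$ and a measure $\pi$ with finitely many atoms, say $k_\pi$.

**Step 1: parameters and the lattice.** Choose a window $[\tau_1,\tau_2]\subset(0,1)$ and a positive $C^1$ function $q$ on it such that
$$4\zeta^2q<e^2,\qquad\int_{\tau_1}^{\tau_2}\zeta q\,d\tau=\log(1/p). \tag{3}$$
This is possible because $\log(1/p)<I(e)$. Put $C_0=\exp\int_{\tau_1}^{\tau_2}|q'|/q\,d\tau$.

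Fix $\eta>0$. Choose an integer $L$ such that, with $P$-probability at least $1-\eta$, the path stays in $\mathcal C=(-L,L)^d$ throughout the window. We let $a\to0$ through reciprocals of integers. Constants $C$ may depend on $\eta$ but not on $a$. The constant $C_0$ depends on neither.

Consider the lattice $a(\mathbb Z+\frac12)^d$. Let $x_j$ be its $O(a^{-d})$ points in $\mathcal C$, and let $y=y(x)$ be $x$ minus a nearest lattice point. On $\partial\mathcal C$ we have $|y|\ge a/2$.

Let $H$ be the $\mathbb Z^d$-periodic Green function with poles at $(\mathbb Z+\frac12)^d$, normalized by $\min H=1$. Thus $\Delta H=1$ off the poles, and near a pole $x_*$ the function $H$ is a positive multiple of $|x-x_*|^{2-d}$ plus a smooth function. Define
$$F(x,\tau)=1+q(\tau)\,a^2H(x/a).$$
Off the lattice,
$$\Delta F=q,\qquad F-1\asymp a^d|y|^{2-d},\qquad|\nabla F|\le Ca^d|y|^{1-d}.$$

Choose radii $\delta_1\ll\delta_2\ll\delta_3\ll a$ by
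$$\delta_1^{d-2}=a^{d+1/4},\qquad\delta_2^{d-2}=a^{d+1/8},\qquad\delta_3=a^{1+1/d}.$$
For small $a$,
$$\begin{aligned}
&F=1+O(a),\quad|\nabla F|=O(a^{1/d})&&\text{if }|y|\ge\delta_3,\\
&F\le Ca^{-1/4}&&\text{if }|y|\ge\delta_1,\\
&y\cdot\nabla\log F\le-\tfrac78(d-2)&&\text{if }0<|y|\le\delta_2.
\end{aligned} \tag{4}$$
The last line holds because there $F\ge a^{-1/8}/C$ and $y\cdot\nabla F=-(d-2+o(1))(F-1)$. The set $\mathcal C\cap\{|y|\le2\delta_3\}$ has volume $O(a)$.

**Step 2: the field on the window.** Set $v=0$ before $\tau_1$. On the window, define
$$\tilde u=u-\nabla\sum_j\chi\Big(\frac{|x-x_j|}{\delta_3}\Big)\big(U(x,\tau)-U(x_j,\tau)\big).$$
Then $\tilde u=0$ on $\mathcal C\cap\{|y|\le\delta_3\}$. The difference $\tilde u-u$ is bounded by $C$ and supported in $\mathcal C\cap\{|y|\le2\delta_3\}$.

Let $\theta$ be a fixed smooth compactly supported function with values in $[0,1]$, equal to $1$ near $\overline{\mathcal C}$. Let $\Theta$ be smooth and eventually constant, with $0\le\Theta'\le1$, and equal to the identity up to the largest value of $\log F$ on $\{|y|\ge\delta_1/4\}$. Define
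$$v=2\zeta\,\nabla\big[\theta\,\Theta(\log F)\big]+(\tilde u-u)-\lambda[\delta_1/4]\sum_j\chi\Big(\frac{2|x-x_j|}{\delta_1}\Big)(x-x_j). \tag{5}$$
Each term is the gradient of a smooth compactly supported function. For the last term this holds because each summand is radial.

We check the error constraint. Integrate by parts over one lattice cell with a small ball around the pole removed. The boundary term on that ball vanishes as it shrinks, because the flux of $\nabla F$ is bounded and $1/F\to0$. Therefore
$$a^{-d}\int_{\rm cell}|\nabla\log F|^2=a^{-d}\int_{\rm cell}\frac{\Delta F}{F}\le q.$$
On the window, $\rho_\tau$ is a Gaussian mixture with variance bounded below. Poisson summation gives $a^d\sum_{k\in\mathbb Z^d}\rho_\tau(x+ak)\to1$ uniformly. Hence
$$\mathbb E_{\rho_\tau}|2\zeta\nabla\log F|^2\le(1+o(1))\,4\zeta^2q.$$

The other contributions to (5) vanish in $L^2(\rho_\tau)$, uniformly on the window:

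- The term containing $\nabla\theta$ has squared norm $O(a^2)$, since $\log^2F\le F-1$.
- The term $\tilde u-u$ has squared norm $O(a)$.
- The last term has squared norm at most $Ca^{-d}\delta_1^{d-2}\log^4(1/a)=o(1)$.

By (3), $\|v\|_\tau\le e(\tau)$ on the whole window for small $a$.

**Step 3: the capture probability.** Let $T$ be the first time in the window at which the path lies outside $\mathcal C$ (*exit*) or within distance $\delta_1$ of some $x_j$ (*capture*). Let $\mathcal A$ be the event that neither occurs, and set $T=\tau_2$ on $\mathcal A$. By Lemma S1,
$$P(\text{capture at }x_j)\le C\delta_1^{d-2},\qquad P(\text{capture})\le Ca^{1/4}.$$
In particular, $P(\mathcal A)\ge1-\eta-o(1)$.

Let $\tilde P$ be the path law with $u$ replaced by $\tilde u$ on the window. Girsanov's theorem and Pinsker's inequality give
$$\mathrm{TV}(P,\tilde P)\le Ca^{1/2}. \tag{6}$$
Between $\tau_1$ and $T$, the drift under $Q$ is $\tilde u+2\zeta\nabla\log F$, and the added term is bounded for fixed $a$. Girsanov's theorem and Itô's formula for $\log F$ show that the density of $Q$ with respect to $\tilde P$ on $\mathcal F_T$ is
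$$\tilde R=\frac{F(Y_T,T)}{F(Y_{\tau_1},\tau_1)}\exp\Big(-\int_{\tau_1}^TG(Y_\tau,\tau)\,d\tau\Big),$$
where
$$G=\frac{q'}q\Big(1-\frac1F\Big)+\frac{\tilde u\cdot\nabla F}{F}+\frac{\zeta q}{F}.$$
The middle term is $O(a^{1/d})$ in $\mathcal C$, by (4) and because $\tilde u$ vanishes where $|y|\le\delta_3$. So $G$ is bounded, $G\ge-|q'|/q-o(1)$, and $G=\zeta q+o(1)$ where $|y|\ge\delta_3$. It follows that
$$\tilde R\le Ca^{-1/4}\ \text{ always},\qquad\tilde R\le C_0+o(1)\ \text{ if }|y(Y_T)|\ge\delta_3. \tag{7}$$

Under $P$, the set $\mathcal C\cap\{|y|<\delta_3\}$ has probability $O(a)$ at each time, so the expected time spent there is $O(a)$. By (3) and (6), $(\tilde R-p)\mathbf 1_{\mathcal A}\to0$ in $\tilde P$-probability. The part of $\mathcal A$ on which $|y(Y_{\tau_2})|<\delta_3$ contributes at most $Ca^{-1/4}a^{1/2}$ to $\mathbb E_{\tilde P}[|\tilde R-p|;\mathcal A]$. On the remaining part $\tilde R$ is bounded. Hence
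$$\big\|Q|_{\mathcal A}-p\,P|_{\mathcal A}\big\|\to0\qquad\text{on }\mathcal F_{\tau_2}, \tag{8}$$
where $\|\cdot\|$ is the variation norm.

On exit, either $T=\tau_1$ and $\tilde R=1$, or $Y_T\in\partial\mathcal C$. Thus (6) and (7) give $Q(\text{exit})\le C_0\eta+o(1)$. Writing $m_j=Q(\text{capture at }x_j)$ and $m=\sum_jm_j$, we obtain
$$|m-(1-p)|\le(1+C_0)\eta+o(1),\qquad\max_jm_j\le Ca^{-1/4}\big(\delta_1^{d-2}+a^{1/2}\big)\to0. \tag{9}$$

**Step 4: captured paths stay close.** Near $x_j$, on $\delta_1/4\le|y|\le\delta_2$, equations (4) and (5) give $y\cdot(u+v)\le-\frac74\zeta(d-2)$. Since $d\ge3$,
$$\big((u+v)\cdot\nabla+\zeta\Delta\big)|y|^{1/2}\le\frac\zeta2|y|^{-3/2}\Big(d-\frac32-\frac74(d-2)\Big)\le0.$$
A captured path therefore reaches radius $\delta_2$ before entering the ball of radius $\delta_1/4$ with probability at most $(\delta_1/\delta_2)^{1/2}=o(1)$.

On $|y|\le\delta_1/2$ we have $y\cdot(u+v)\le-\lambda[\delta_1/4]|y|^2$. By Lemma S2, a path that enters the ball of radius $\delta_1/4$ stays within $\delta_1/2$ for the rest of the window with probability $1-o(1)$. Consequently, conditionally on capture at $x_j$,
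$$|Y_{\tau_2}-x_j|\le\delta_2\quad\text{with probability }1-o(1), \tag{10}$$
uniformly in $j$.

**Step 5: moving the traps.** Discard indices with $m_j=0$. Take an optimal coupling of $\sum_jm_j\delta_{x_j}$ and $m\pi$ for the quadratic cost that is a vertex of the transport polytope. Its support graph is a forest, so at most $k_\pi-1$ of the points $x_j$ are split. Choose for each $j$ an atom $z_j$ of $\pi$ coupled to $x_j$. Optimality and (9) give
$$(x_i-x_j)\cdot(z_i-z_j)\ge0,\qquad\Big\|\sum_jm_j\delta_{z_j}-m\pi\Big\|\le2k_\pi\max_jm_j\to0. \tag{11}$$
For $\tau\in[\tau_2,1)$, put $\vartheta=(\tau-\tau_2)/(1-\tau_2)$ and $c_j(\tau)=(1-\vartheta)x_j+\vartheta z_j$. These paths have bounded speed. By (11), $|c_i-c_j|\ge(1-\vartheta)a$ for $i\ne j$.

Let $\mathcal B$ be a closed ball containing the unit neighborhoods of $\mathcal C$ and of the support of $\pi$. Define the continuous nondecreasing function
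$$N(\tau)=\max_{\tau_2\le\tau'\le\tau}\ \max_{x\in\mathcal B}\ (1+\rho_{\tau'}(x))\,(1+|u(x,\tau')|)^2\,(1+e(\tau')^{-2}),$$
and set
$$g(\tau)=\frac{\int_\tau^1N^{-2}}{\int_{\tau_2}^1N^{-2}},\qquad r(\tau)=\delta_2\,g(\tau).$$
Then $g(\tau_2)=1$, $-C\le g'\le0$, and $g\le C(1-\tau)N^{-2}$. For small $a$, the balls of radius $4r$ around the $c_j$ are disjoint at every time. For $\tau>\tau_2$, define
$$v=\nabla\sum_j\chi\Big(\frac{|x-c_j|}{2r}\Big)\Big[c_j'\cdot(x-c_j)-\frac{\lambda[r]}2|x-c_j|^2-U(x,\tau)+U(c_j,\tau)\Big].$$

This field is supported in those balls and bounded by $C(\sup_{\mathcal B}|u|+\log^2(1/r)/r)$. Therefore
$$\frac{\|v\|_\tau^2}{e(\tau)^2}\le Ca^{-d}r^{d-2}\log^4(1/r)\,N(\tau)\le Ca^{1/8}\log^4(1/a).$$
Here we used $g^{d-2}(1+\log(1/g))^4\le Cg^{1/2}\le C/N$. The field is uniformly Lipschitz on compact subintervals of $[0,1)$. Together with Step 2, this shows that the corresponding $\epsilon$ belongs to $\mathcal E(e)$ for small $a$.

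**Step 6: the output law.** Within distance $2r$ of $c_j$, the total drift is $c_j'-\lambda[r](x-c_j)$. By (10) and Lemma S2, a path captured at $x_j$ remains in that tube with probability $1-o(1)$. Since $r(\tau)\to0$, it then ends exactly at $z_j$. By (9) and (11), the captured paths contribute a measure within $(1+C_0)\eta+o(1)$ of $(1-p)\pi$ in variation norm.

By Lemma S1, an oracle path meets one of the tubes of radius $4r$ with probability at most $Ca^{-d}\delta_2^{d-2}=Ca^{1/8}$. Until it does so, it coincides with the solution of the perturbed equation started at time $\tau_2$ from the same point with the same noise. By (8) and the Markov property, the paths in $\mathcal A$ contribute a measure within $\eta+o(1)$ of $p\rho_0$.

The exiting paths have mass at most $C_0\eta+o(1)$. Altogether,
$$\|\nu_\epsilon-p\rho_0-(1-p)\pi\|\le2(1+C_0)\eta+o(1).$$
Letting $a\to0$ and then $\eta\to0$ proves the convergence statement.

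Finally, take $p=\exp(-I(e))$ and $\pi=\delta_z$ with $z\notin\mathcal X$. Then $\nu_{\epsilon_k}(\mathcal X)\to p$, and $\mathrm{KL}(\rho_0\|\nu_{\epsilon_k})\ge\log(1/\nu_{\epsilon_k}(\mathcal X))\to I(e)$. Proposition 1 gives the reverse inequalities. ∎

### A.3 Proof of Corollary 1

If $c_*>0$, then $I(\epsilon)\le\mathcal L_w(\epsilon)/c_*$, and Proposition 1 gives the lower bound.

For the converse, let $c>c_*$ and $\eta\in(0,1)$. There is an interval on which $4w\zeta<c$. Choose a profile with $\int we^2=\ell$ such that this interval carries at least $(1-\eta)\ell$ of the integral. Then $I(e)\ge(1-\eta)\ell/c$. Apply Theorem 1, and let $\eta\to0$ and $c\downarrow c_*$. When $c_*=0$, the parameter $p$ can be taken arbitrarily small for every $\ell>0$, which gives the last claim. ∎

### A.4 Proof of Theorem 2

By (2), $Q^\perp=Q-R_1P$ is a nonnegative measure of mass $1-\mathbb E_PR_1$. Since $\log R_1=M_1-A_1$,
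$$Q-P-M_1P=\big[(R_1-1-\log R_1)P+Q^\perp\big]-A_1P.$$
The measure in brackets is nonnegative, and its mass is $-\mathbb E_P\log R_1=I(\epsilon)$. The measure $A_1P$ is also nonnegative with mass $I(\epsilon)$. Pushing forward by the endpoint map gives the decomposition, with $\mathcal D_\epsilon(\varphi)=\mathbb E_P[M_1\varphi(Y_1)]$.

It remains to identify this term. On compact subintervals of $(0,1)$ the noise is nondegenerate and $u$ has bounded spatial derivatives. By parabolic regularity, $\varphi_\tau$ solves the backward Kolmogorov equation there, with bounded first and second spatial derivatives. Thus
$$d\varphi_\tau(Y_\tau)=\sqrt{2\zeta}\,\nabla\varphi_\tau\cdot dW.$$
This martingale is bounded and converges to $\varphi(Y_1)$ as $\tau\uparrow1$. The Itô isometry gives
$$\mathbb E_P[M_1\varphi(Y_1)]=\int_0^1\mathbb E_{\rho_\tau}[v\cdot\nabla\varphi_\tau]\,d\tau.$$
Substituting $v=-\epsilon$ completes the proof. ∎

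### A.5 Proof of Theorem 3

Write $S$ for the supremum in the statement, $I=I(e)$ and $\Lambda=\Lambda(\varphi,e)$. The upper bound is trivial if $I=\infty$. Otherwise it follows from Theorem 2, the Cauchy–Schwarz inequality, and $|\pi_+(\varphi)-\pi_-(\varphi)|\le1$.

Since $\varphi$ has infimum $0$ and supremum $1$, we have $\sup_z|\varphi(z)-\rho_0(\varphi)|\ge1/2$. Theorem 1 with $\pi=\delta_z$ gives convergence in total variation, so
$$S\ge\tfrac12\big(1-\exp(-I)\big)\ge0.31\min\{1,I\}. \tag{12}$$
This proves the lower bound when $I\ge1$.

Suppose $I<1$. Define
$$v_k=e\,\frac{\nabla\varphi_\tau}{\|\nabla\varphi_\tau\|_{L^2(\rho_\tau)}}$$
at those $\tau\in[1/k,1-1/k]$ where the denominator is at least $1/k$, and set $v_k=0$ at other times. These fields are admissible and satisfy the error constraint. Their linear responses increase to $\Lambda$, so Theorem 2 gives $S\ge\Lambda-I$. With (12),
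$$\Lambda+I\le S+2I\le(1+2/0.31)\,S\le8S.$$

For total variation, take the supremum over $\varphi$ and exchange it with the supremum over $\epsilon$. Rescaling a nonconstant $[0,1]$-valued function to have infimum $0$ and supremum $1$ decreases neither its error nor its sensitivity, so normalized functions suffice. ∎

### A.6 Proof of Corollary 2

When $\zeta=\zeta_*$, the oracle is the time reversal of
$$dZ=(\alpha'/\alpha)Z\,dt+\sqrt{2\zeta_*}\,dW,\qquad Z_0\sim\rho_0.$$
Hence $(Z_0,Z_t)$ has the law of $(X,\alpha X+\sigma\xi)$. Differentiating the posterior weights gives
$$\nabla\varphi_t(z)=\frac{\alpha}{\sigma^2}\operatorname{Cov}\big(\varphi(X),X\mid\alpha X+\sigma\xi=z\big).$$
For $0\le\varphi\le1$ the conditional variance of $\varphi(X)$ is at most $1/4$. Therefore
$$\|\nabla\varphi_t\|_{L^2(\rho_t)}\le\frac{\alpha}{2\sigma^2}\big(\mathbb E|X-\bar X(Z_t,t)|^2\big)^{1/2}.$$

Let $\hat X$ be a training sample nearest to $Z_t/\alpha$. A Gaussian tail bound and a union bound give $\mathbb P(\hat X\ne X)\le n\exp(-\alpha^2d_X^2/(8\sigma^2))$. The posterior mean minimizes mean-square error, so
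$$\mathbb E|X-\bar X(Z_t,t)|^2\le D_X^2\min\Big\{1,\ n\exp\Big(-\frac{\alpha^2d_X^2}{8\sigma^2}\Big)\Big\}.$$
Inserting these two bounds into the upper bound of Theorem 3 proves the corollary. ∎
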